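# On the Value of Hard Deadlines for the Age of Information in Multicast: Sharp Bounds under Hazard-Rate Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider a server that multicasts status updates to $N$ devices with i.i.d. service times. Each update is terminated when $K$ devices acknowledge it or when a hard deadline expires. For a given quorum $K$, the deadline is known to reduce the average age of information (AoI). We ask how much of this gain remains when $K$ is also tuned. For service times with a nondecreasing hazard rate, we prove that the best quorum with no deadline is within a factor $1+1/N$ of the best quorum–deadline pair. For the larger class with a nondecreasing odds rate, which contains distributions with infinite mean, the factor is $1+\frac1{N-1}+\frac1{N-2}$ when $N\ge3$. Both factors are sharp. For distributions $F$ with density $f$ such that $f/(1-F)^{q+1}$ is nondecreasing, where $q\ge1$ is a fixed integer, the worst-case factor is $1+(\max\{q+1,4q/3\}+o(1))/N$. The bounds also hold against deadlines that shorten as acknowledgements arrive, provided that the same deterministic rule is applied to every update.

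## I. Introduction

Many Internet of Things (IoT) applications deliver the same time-sensitive information to a group of devices. Freshness at a device is measured by the *age of information* (AoI), the time since its newest received update was generated [1]. A multicast server has to decide when to abandon an update. Waiting longer reaches more devices, but postpones the next update for all of them.

The authors in [2] analyzed the rule that terminates an update after the earliest $K$ acknowledgements (ACKs), and approximately optimized $K$ for shifted exponential service times. Their analysis was extended to multihop networks in [3]. Li, Zhou, and Chen [4] added a hard deadline $T_{\mathrm D}$ and derived the average AoI for shifted exponential service times. They showed numerically that a well-chosen deadline reduces the AoI for a given $K$, and treated random deadlines in [5]. The authors in [6] formulated preemption in rateless-coded multicast as a Markov decision process. For a single receiver, preemption under general service times was studied in [7]–[9], where it was found to be particularly useful for heavy tails.

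The quorum and the deadline have the same purpose, which is to avoid waiting for slow devices. It is therefore natural to ask how much a deadline can achieve that a better quorum cannot. To our knowledge, this gain has not been bounded before. The question has a counterpart in auction theory, where an order statistic is combined with a reserve price. The Bulow–Klemperer theorem [10] implies that omitting the reserve loses at most a $1/N$ fraction of the revenue from $N$ i.i.d. regular bidders; see [11] for recent multi-unit results. This analogy motivates our question, but the proofs do not use it.

The main contributions are as follows.

- For i.i.d. service times, we determine the exact worst-case gain of a deadline over a tuned quorum. It is $1+1/N$ under a nondecreasing hazard rate, which covers the model of [4], and $1+\frac1{N-1}+\frac1{N-2}$ under a nondecreasing odds rate when $N\ge3$.
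- For a hierarchy of heavier-tailed classes indexed by an integer $q$, we find the exact coefficient of $1/N$ in the worst-case gain. Its form changes at $q=3$.
- Under nondecreasing hazard rates, we also give the sharp factors for a prescribed quorum and for independent but non-identical devices. The latter is $N+1$.

Section II describes the model. Section III states the results, and Section IV evaluates them for the parameters of [4]. Section V concludes the paper. The longer proofs are in the Appendix.

## II. System Model

A server transmits time-stamped updates to $N$ devices. An update needs time $T_n$ to reach device $n$. These service times are i.i.d. across devices and updates, with distribution function $F$. ACKs are instantaneous. When an update is terminated, its unfinished transmissions are dropped and a new update is generated at once.

A *deadline rule* is a vector $\mathbf d$ with $\infty\ge d_1\ge\dots\ge d_{N+1}\ge0$, $F(d_1)>0$, and $d_{N+1}<\infty$. Let $L(t)$ be the number of ACKs received within time $t$ of generation. The update is terminated at
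$$\tau=\inf\{t:\ t\ge d_{L(t)+1}\},$$
and $J=L(\tau)$ devices receive it. The same rule is used for every update.

The rule of [4] has $d_1=\dots=d_K=T_{\mathrm D}$ and all later entries zero. Taking $T_{\mathrm D}=\infty$ gives the *quorum rule* of [2]. Periodic updating without feedback is also a deadline rule, as is stopping at the later of a quorum and a deadline. We denote the long-run average AoI of a device by $\Delta(\mathbf d)$, and write $\Delta_K$ for the quorum rule.

We assume that $F$ has a density $f$ that is positive on an interval with left endpoint $c\ge0$ and zero elsewhere. For an integer $q\ge0$, define
$$\mathcal F_q=\{F:\ f/(1-F)^{q+1}\text{ is nondecreasing on this interval}\}.$$
These nested classes are standard in reliability and auction theory [12], [13].

- $\mathcal F_0$ is the class with nondecreasing hazard rate. It contains the shifted exponential and uniform distributions, and the gamma and Weibull distributions with shape at least one.
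- $\mathcal F_1$ is the class with nondecreasing odds rate, called *regular* in auction theory.
- For $q\ge1$, $\mathcal F_q$ contains all Pareto distributions with tail exponent at least $1/q$.

The worst-case value of a deadline is
$$\Gamma_N(q)=\sup_{F\in\mathcal F_q}\ \frac{\min_{1\le K\le N}\Delta_K}{\inf_{\mathbf d}\Delta(\mathbf d)}.$$

We write $T_n=\psi(X_n)$, where the $X_n$ are unit exponential variables and $\psi(u)=F^{-1}(1-e^{-u})$. Then $F\in\mathcal F_q$ means that
$$\psi(u)=c+\int_0^u e^{qy}\varphi(y)\,dy,\qquad \varphi\text{ positive and nonincreasing}.\tag{1}$$

Let $T_{(i)}$ be the $i$-th smallest service time, $\mu_i=\mathbb E[T_{(i)}]$, and $\mu_0=0$. Define
$$w_i=\frac1{N-i+1},\qquad b_i=\frac{\mu_i-\mu_{i-1}}{w_i},\qquad a_k=\sum_{i=1}^k b_i,\qquad R_k=\frac{\mathbb E[T_{(k)}^2]}{\mu_k},$$
with $R_k=\infty$ when the second moment is infinite. The $b_i$ are the mean normalized spacings, and $a_k=\mathbb E\sum_n\min\{T_n,T_{(k)}\}$ is the mean total time on test [12].

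For $N>q$, put $M=N-q$ and $\beta=M/N$. By (1), $\mu_i$ is finite for $i\le M$. We let $a(x)$ and $\mu(x)$ be the piecewise linear interpolations of $a_k$ and $\mu_k$ on $[0,M]$.

## III. Analysis of the Value of Deadlines

We first bound every deadline rule from below in terms of a quorum of fractional size. We then bound the cost of replacing it with an actual quorum.

### A. Average AoI of a Deadline Rule

The following identity is a compact form of the renewal calculations in [2], [4]. Its first term is the usual mean completion time under restart [14].

**Proposition 1.** *The average AoI of device $n$ is*
$$\frac{\mathbb E[\min\{T_n,\tau\}]}{\mathbb P(T_n\le\tau)}+\frac{\mathbb E[\tau^2]}{2\mathbb E[\tau]},\tag{2}$$
*and is infinite if $\mathbb E[\tau^2]=\infty$ or $\mathbb P(T_n\le\tau)=0$. This also holds for non-identical devices. For i.i.d. devices,*
$$\Delta(\mathbf d)=\frac{\mathbb E\sum_n\min\{T_n,\tau\}}{\mathbb E[J]}+\frac{\mathbb E[\tau^2]}{2\mathbb E[\tau]},\qquad \Delta_K=\frac{a_K}{K}+\frac{R_K}{2}.\tag{3}$$

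*Proof.* Let $A$ be the age of device $n$ when an update is generated. It is independent of that update's service times. The area under the age curve during the update is $A\min\{T_n,\tau\}+\tau^2/2$. The next value of $A$ is $\tau+A\mathbf 1\{T_n>\tau\}$, so the stationary mean of $A$ is $\mathbb E[\tau]/\mathbb P(T_n\le\tau)$. The recursion agrees with its stationary version after the first reception, and the ergodic theorem gives (2) when $\mathbb E[\tau]<\infty$. If $\mathbb E[\tau]=\infty$, or if the device never receives an update, the age spends a vanishing fraction of time below any fixed level. Symmetry gives (3). ∎

### B. A Lower Bound for All Deadline Rules

Define
$$\Lambda(x)=\beta\,\frac{a(x)}{x}+\frac{\mu(x)}2\quad(0<x\le M),\qquad\Lambda(0)=\beta b_1.$$
This function is continuous. Let $\Lambda^*$ be its minimum.

**Proposition 2.** *Let $F\in\mathcal F_q$ and $N>q$. For every deadline rule there is an $x\in(0,M]$ such that*
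$$\Delta(\mathbf d)\ge\Lambda(x)\ge\Lambda^*.$$
*For $q=0$, one can take $x=\mathbb E[J]$. Moreover,*
$$b_{i+1}\le\frac{N-i}{M-i}\,b_i,\qquad1\le i<M.\tag{4}$$

*Proof.* See Appendix A. ∎

For $q=0$, inequality (4) is the classical monotonicity of normalized spacings [12].

### C. Second Moment of the Quorum Time

A quorum rule also pays for the variability of its termination time. The next proposition bounds this cost by a few mean spacings. Put
$$W_k=\sum_{i\le k}w_i,\qquad\theta_k=\frac1{W_k}\sum_{i\le k}w_i^2\le w_k.$$

**Proposition 3.** *If $F\in\mathcal F_0$ and $1\le k\le N$, then*
$$R_k\le\mu_k+\theta_kb_k.\tag{5}$$
*Now let $F\in\mathcal F_q$ with $q\ge1$, and let $1\le k\le N-2q$. Mark $q$ of the devices, and let $D$ count the marked devices that are faster than the $k$-th fastest unmarked device. Then*
$$R_k\le\mathbb E[\mu_{k+D}\mid D\ge1]\le\mu_{k+q}.\tag{6}$$

*Proof.* See Appendix B. ∎

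For $q=1$, (6) reads $\mathbb E[T_{(k)}^2]\le\mathbb E[T_{(k)}]\,\mathbb E[T_{(k+1)}]$.

### D. Worst-Case Value of a Deadline

**Theorem 1.** *For i.i.d. service times, the following hold.*

1. *For every $N\ge1$, $\ \Gamma_N(0)=1+\dfrac1N$.*
2. *For every $N\ge3$, $\ \Gamma_N(1)=1+\dfrac1{N-1}+\dfrac1{N-2}$.*
3. *For every integer $q\ge1$, $\Gamma_N(q)=\infty$ when $N\le2q$, and*
$$\lim_{N\to\infty}N\big(\Gamma_N(q)-1\big)=\max\Big\{q+1,\ \frac{4q}3\Big\}.$$

*All three statements remain true if the infimum in $\Gamma_N(q)$ is restricted to the $(K,T_{\mathrm D})$ rules of [4].*

*Proof.* We start with the lower bounds, which use only the rule with $K=N$ and deadline $T_{\mathrm D}$. By (2), its average AoI is at most
$$\frac{T_{\mathrm D}}{F(T_{\mathrm D})}+\frac{T_{\mathrm D}}2.\tag{7}$$

First take $c=0$ and $\varphi\equiv1$ in (1). Then $1-F(t)=(1+qt)^{-1/q}$, read as $e^{-t}$ for $q=0$. The bound (7) tends to $1$ as $T_{\mathrm D}\to0$. If $N\le2q$, every order statistic has an infinite second moment, so $\Gamma_N(q)=\infty$.

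If $N>2q$, direct integration gives $b_1=N/(N-q)$ and $R_1=2/(N-2q)$. For this distribution $b_i$ equals the nondecreasing sequence $\gamma_i$ in (13). The size-biased mean $R_k$ is also nondecreasing, since $T_{(k)}$ increases with $k$ in the likelihood ratio order. Thus $K=1$ is the best quorum, and
$$\Gamma_N(q)\ge\frac N{N-q}+\frac1{N-2q}.\tag{8}$$

Next let $q\ge1$ and $N>2q$, and take $c=1$ and $\varphi\equiv\eta$. This is an almost constant service time with a faint Pareto tail. For $K>N-2q$, we have $R_K=\infty$. For the other quorums, $\Delta_K\ge N/K+1/2$. With $T_{\mathrm D}=1+\sqrt\eta$, the bound (7) tends to $3/2$ as $\eta\to0$. Hence
$$\Gamma_N(q)\ge1+\frac{4q}{3(N-2q)}.\tag{9}$$
This establishes all the lower bounds.

For the upper bounds, Proposition 2 lets us compare a quorum with $\Lambda^*$. Let $x$ minimize $\Lambda$. Since $\Lambda$ is strictly increasing on $[0,1]$, either $x=0$ or $x>1$. When $x>1$, set
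$$m=\lceil x\rceil,\quad v=m-x,\quad \ell=\frac{a(x)}x,\quad s=\frac{w_mb_m}2,\quad G=a_m-mb_m.$$
For $y\in[m-1,m]$, we have
$$\Lambda(y)=\beta b_m+\frac{\beta G}y+\frac{\mu_m}2-s(m-y).$$
The left derivative at $x$ is nonpositive, and it vanishes if $v>0$. Therefore
$$\beta G\ge sx^2,\qquad\beta\ell\ge s\big(x+2\beta(N-m+1)\big),\tag{10}$$
with equality in both when $v>0$. In either case,
$$\Lambda(m)-\Lambda^*=\frac{sv^2}m.\tag{11}$$

Now let $q=0$, so that $\beta=1$. If $x=0$, then (3) and (5) give
$$\Delta_1\le(1+1/N)\,b_1=(1+1/N)\,\Lambda^*.$$
If $x>1$, then (10) gives $s\le\ell/(2N-m+1)$, and $\ell\le\Lambda^*$. By (5) and (11),
$$\Delta_m\le\Lambda(m)+s\le\Lambda^*\Big(1+\frac{1+1/m}{2N-m+1}\Big)\le\Lambda^*\Big(1+\frac1N\Big).$$
The last inequality is equivalent to $(N-m)(m-1)\ge0$. This proves statement 1. The upper bounds in statements 2 and 3 are proved in Appendices C and D. ∎

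The constant in statement 1 is already sharp within the shifted exponential model of [4]. Indeed, each $\Delta_K$ and the bound (7) converge to their exponential values as the shift tends to zero.

### E. Prescribed Quorum and Non-Identical Devices

Theorem 1 needs both the freedom to choose $K$ and the symmetry of the devices. For nondecreasing hazard rates, the effect of removing either assumption can be found exactly.

**Proposition 4.** *Suppose that all service times have nondecreasing hazard rates.*

1. *For i.i.d. devices and a prescribed $K$, the supremum of $\Delta_K/\Delta(\mathbf d)$ over $F\in\mathcal F_0$ and rules with $d_{K+1}=0$ is $1+(W_K+\theta_K)/2$.*
2. *Let the devices be independent with possibly different distributions, and average the AoI over the devices. The worst-case ratio between the best quorum rule and the infimum over deadline rules is $N+1$.*

*Proof.* See Appendix E. ∎

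## IV. Performance Evaluation and Discussions

Consider shifted exponential service times with rate $\lambda_s$ and shift $c$. Then $\mu_K=c+W_K/\lambda_s$, and
$$\Delta_K=\frac1{\lambda_s}+\frac{Nc}K+\frac{\mu_K}2+\frac{\theta_KW_K}{2\lambda_s^2\mu_K},\qquad\Lambda(x)=\frac1{\lambda_s}+\frac{Nc}x+\frac{\mu(x)}2\quad(x\ge1).$$
The table evaluates these expressions for $N=10$ and $c=0.1$, as in [4], where the default quorum is $K=7$.

| $\lambda_s$ | $K=7$, no deadline | Best $K$, no deadline | Lower bound $\Lambda^*$ |
|---|---|---|---|
| $1/3$ | 5.087 | 4.004 ($K=2$) | 3.858 |
| $1/2$ | 3.453 | 2.818 ($K=3$) | 2.718 |

For $\lambda_s=1/3$ and $K=7$, the deadline $T_{\mathrm D}=0.9$ identified in [4] gives an average AoI of about $3.88$, a reduction of about 24%. Changing the quorum to $K=2$ recovers most of this gain. In both rows, no deadline rule improves on the best quorum by as much as 4%.

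The same contrast holds in the worst case over $\mathcal F_0$. With ten devices and $K=7$, Proposition 4 allows reductions of up to about 39%. Once $K$ is tuned, Theorem 1 limits the reduction to $1/11$, or about 9%. Over $\mathcal F_1$, the limit is $17/89$, or about 19%.

## V. Conclusions

We determined how much a hard deadline can add to a tuned quorum in multicast with i.i.d. service times. The worst-case factor was found exactly for nondecreasing hazard rates and odds rates, and to first order in $1/N$ for every class $\mathcal F_q$. Within each of these classes, a deadline is worth little to a large group. It can be worth much more when the quorum is prescribed, the devices differ, or the group is small relative to the heaviness of the tail.

We have not determined $\Gamma_N(q)$ exactly for $q\ge2$ and finite $N>2q$. Our results also do not cover randomized deadlines or policies that use the outcomes of earlier updates.

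## Appendix

### A. Proof of Proposition 2

The $i$-th smallest of $N$ unit exponential variables, $X_{i:N}$, has density [15]
$$f_{i:N}(u)=i\binom Ni(1-e^{-u})^{i-1}e^{-(N-i+1)u}.$$
The probability that exactly $i-1$ of the variables are at most $u$ is $w_if_{i:N}(u)$.

Put $\delta_i=-\ln(1-F(d_i))$. Since $\mathbf d$ is nonincreasing, an update with exactly $i-1$ service times at most $t$ is still running at $t$ if and only if $t<d_i$. Likewise, $\{J\ge i\}=\{T_{(i)}\le d_i\}$ almost surely. The mean time for which an update runs with exactly $i-1$ ACKs is therefore $w_ib_i(\mathbf d)$, where
$$b_i(\mathbf d)=Nc\,\mathbf 1\{i=1\}+\int_0^{\delta_i}e^{qu}\varphi(u)f_{i:N}(u)\,du.$$
During this time $1/w_i$ devices are waiting. Thus
$$\mathbb E\sum_n\min\{T_n,\tau\}=\sum_{i=1}^Nb_i(\mathbf d),\qquad\mathbb E[\tau]\ge\sum_{i=1}^Nw_ib_i(\mathbf d).\tag{12}$$
Setting $\delta_i=\infty$ in $b_i(\mathbf d)$ gives $b_i$.

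*Reduction to $M$ devices.* For $i\le M$,
$$e^{qu}f_{i:N}(u)=\gamma_if_{i:M}(u),\qquad\gamma_i=\binom Ni\Big/\binom Mi.\tag{13}$$
For $i<M$, we have $\gamma_{i+1}/\gamma_i=(N-i)/(M-i)\ge1$. Also,
$$b_i=Nc\,\mathbf 1\{i=1\}+\gamma_i\,\mathbb E[\varphi(X_{i:M})].$$
As $\varphi$ is nonincreasing, so is $b_i/\gamma_i$. This proves (4).

Let $\pi_i=\mathbb P(X_{i:M}\le\delta_i)$ and $x=\sum_{i\le M}\pi_i\in(0,M]$. Fix a subgroup of $M$ devices. If a member of overall rank $i$ receives the update, its rank $i'$ within the subgroup satisfies $i'\le i$. Its service time is then at most $d_i\le d_{i'}$. The expected number of receiving members is $\beta\,\mathbb E[J]$, so
$$\beta\,\mathbb E[J]\le x,\tag{14}$$
with equality for $q=0$.

*Comparison with a fractional quorum.* Put $z_i=\min\{1,(x-i+1)^+\}$. Then
$$\sum_i z_i=x,\qquad\sum_i z_ib_i=a(x),\qquad\sum_i z_iw_ib_i=\mu(x).$$
We claim that, for all weights $0\le\omega_1\le\dots\le\omega_M$,
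$$\sum_{i\le M}\omega_i\int_0^{\delta_i}\varphi f_{i:M}\ \ge\ \sum_{i\le M}\omega_iz_i\int_0^\infty\varphi f_{i:M}.\tag{15}$$

Integrating over the level sets of $\varphi$ reduces the claim to $\varphi=\mathbf 1_{[0,t)}$ with $t\in[0,\infty]$. Let $P_i=\mathbb P(X_{i:M}\le t)$, and let $\kappa$ be the number of indices $i\le M$ with $\delta_i\ge t$. Since $\delta_i$ is nonincreasing, (15) becomes
$$\sum_{i\le\kappa}\omega_iP_i+\sum_{i>\kappa}\omega_i\pi_i\ \ge\ \sum_i\omega_iz_iP_i.$$

If $\kappa\ge x$, this holds because $z_i\le1$ and $z_i=0$ for $i>\kappa$.

If $\kappa<x$, the terms with $i\le\kappa$ agree on the two sides, and
$$\sum_{i>\kappa}\pi_i\ge x-\kappa=\sum_{i>\kappa}z_i.$$
Among vectors with entries in $[0,1]$ and total at least $x-\kappa$, the vector $(z_i)_{i>\kappa}$ has the least weighted sum, because it fills the smallest weights first. Hence
$$\sum_{i>\kappa}\omega_i\pi_i\ge\sum_{i>\kappa}\omega_iz_i\ge\sum_{i>\kappa}\omega_iz_iP_i,$$
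which proves (15).

Now discard the terms with $i>M$ in (12). Apply (15) with $\omega_i=\gamma_i$ and with $\omega_i=w_i\gamma_i$, and use $Nc\ge z_1Nc$. This gives
$$\mathbb E\sum_n\min\{T_n,\tau\}\ge a(x),\qquad\mathbb E[\tau]\ge\mu(x).$$
Substituting these bounds, (14), and $\mathbb E[\tau^2]\ge(\mathbb E[\tau])^2$ into (3) yields $\Delta(\mathbf d)\ge\Lambda(x)$. ∎

### B. Proof of Proposition 3

Write $X=X_{k:N}$, $T=\psi(X)$, and $Z=\int_0^Xe^{qu}\,du$. By (1), $T$ is increasing in $X$ and $T/Z$ is nonincreasing in $X$. Apply Chebyshev's association inequality to these two variables under the probability measure with density $Z/\mathbb E[Z]$. It gives
$$R_k\le\frac{\mathbb E[ZT]}{\mathbb E[Z]}.\tag{16}$$

Let $q=0$. By Rényi's representation [15], $Z=X$ is distributed as $\sum_{i\le k}w_iE_i$, with independent unit exponential variables $E_i$. Size-biasing $E_i$ adds an independent unit exponential variable $E'$ to it. Since $\psi$ is concave,
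$$\mathbb E[X\psi(X)]=\sum_{i\le k}w_i\,\mathbb E[\psi(X+w_iE')]\le\sum_{i\le k}w_i\big(\mu_k+w_i\,\mathbb E[\varphi(X)]\big).$$
We have $\mathbb E[\varphi(X)]\le b_k$ by Appendix A, and $\mathbb E[X]=W_k$. Thus (16) gives (5).

Let $q\ge1$. The $k$-th fastest unmarked device has overall rank $k+D$. The variable $D$ depends only on the ranks, which are independent of the order statistics. Hence $\mathbb E[\psi(X_{k:M})]=\mathbb E[\mu_{k+D}]$, and this is finite because $k+q\le M$. Also, $\mathbb P(D=0)=1/\gamma_k$. Using $qZ=e^{qX}-1$ and (13), we obtain
$$\frac{\mathbb E[ZT]}{\mathbb E[Z]}=\frac{\gamma_k\,\mathbb E[\mu_{k+D}]-\mu_k}{\gamma_k-1}=\mathbb E[\mu_{k+D}\mid D\ge1].$$
Since $D\le q$, (6) follows. ∎

### C. Upper Bound in Statement 2 of Theorem 1

Here $q=1$ and $\beta=(N-1)/N$. Put
$$C=1+\frac1{N-1}+\frac1{N-2},\qquad\varepsilon=\frac\beta{N-2},$$
so that $C\beta=1+\varepsilon$. By (3), (4), and (6), for $1\le k\le N-2$,
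$$\Delta_k\le\frac{a_k}k+\frac{\mu_{k+1}}2,\qquad\mu_{k+1}-\mu_k\le\frac{b_k}{N-1-k}.\tag{17}$$

If the minimizer of $\Lambda$ is $x=0$, then
$$\Delta_1\le b_1\Big(1+\frac1{2N}+\frac1{2(N-2)}\Big)=(1+\varepsilon)b_1=C\Lambda^*.$$

Otherwise $x>1$. Define $e_k=\Delta_k-\ell-\mu(x)/2$. The desired inequality $\Delta_k\le C\Lambda^*$ is equivalent to
$$e_k\le\varepsilon\ell+(C-1)\frac{\mu(x)}2.\tag{18}$$

*Case 1: $x$ is not an integer.* Take $k=m-1\in[1,N-2]$ and $r=x-k$. Equality holds in (10). Together with (17), it gives
$$e_k\le G\Big(\frac1k-\frac1x\Big)+s(1-r)=s\Big(\frac{r(k+r)}{\beta k}+1-r\Big),\qquad\varepsilon\ell=s\,\frac{2\beta(N-k)+k+r}{N-2}.$$
It therefore suffices to prove
$$\frac{r(k+r)}{\beta k}+1-r\le\frac{2\beta(N-k)+k+r}{N-2},\qquad0\le r\le1.$$
The left side is convex in $r$ and the right side is affine, so we check the endpoints. At $r=0$, the inequality follows from $2\beta\ge1$. At $r=1$, the left side is convex in $k$ and the right side is affine, so two values of $k$ remain. For $k=N-2$, the inequality is $N\le N-1+4\beta$. For $k=1$, it is $N^2(N-2)\le(N-1)(N^2-N+1)$. Both are true.

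*Case 2: $x=m$ with $2\le m\le N-2$.* By (17),
$$e_{m-1}\le\frac{\ell-b_m}{m-1},\qquad e_m\le\frac{b_m}{2(N-1-m)}.$$
Averaging with weights $m-1$ and $2(N-1-m)$ gives
$$\min\{e_{m-1},e_m\}\le\frac\ell{2N-m-3}\le\frac\ell{N-1}\le\varepsilon\ell.$$

*Case 3: $x=N-1$.* The first bound in Case 2 still applies, so
$$e_{N-2}\le\frac\ell{N-2}=\varepsilon\ell+\frac\ell{N(N-2)}.$$
Since $w_i\ge1/N$, we have $\mu(x)\ge a(x)/N=\beta\ell$. Also $C-1\ge2/(N-1)$. Hence $(C-1)\mu(x)/2\ge\ell/N$, and (18) holds. ∎

### D. Upper Bound in Statement 3 of Theorem 1

Fix $q\ge1$ and put $B=\max\{q+1,4q/3\}$. Take any sequence $F_N\in\mathcal F_q$, with minimizers $x=x_N$ of $\Lambda$. We show that
$$\min_K\Delta_K\le\Big(1+\frac{B+o(1)}N\Big)\Lambda^*.$$
It suffices to treat subsequences along which $x/N\to\alpha\in[0,1]$ and either $x=0$ throughout or $x>1$ throughout.

We first estimate (6) when $k/N\to\alpha<1$. By (4), each of the $q$ mean spacings following $\mu_k$ is at most $(1+o(1))w_kb_k$. By symmetry, $\mathbb E[D]=qk/(M+1)$. With $y=k/N$,
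$$\mathbb P(D\ge1)=1-\binom{N-k}q\Big/\binom Nq\ \ge\ 1-(1-y)^q\ \ge\ \frac{qy}{1+(q-1)y}.$$
The last step is the second-moment inequality for a binomial variable with parameters $q$ and $y$. Hence $\mathbb E[D\mid D\ge1]\le1+(q-1)\alpha+o(1)$, and
$$R_k-\mu_k\le\big(1+(q-1)\alpha+o(1)\big)\,w_kb_k.\tag{19}$$

If $x=0$, then $\Lambda^*=\beta b_1$, and (19) gives $\Delta_1\le b_1(1+(1+o(1))/N)$. The ratio is at most $1+(q+1+o(1))/N$, as required.

Suppose that $x>1$. From (10) and $\mu(x)\ge a(x)/N$,
$$s\le\frac{(1+o(1))\,\ell}{(2-\alpha)N},\qquad\Lambda^*\ge\Big(1+\frac\alpha2+o(1)\Big)\ell.\tag{20}$$

*Case 1: $\alpha<1$.* Choose $K=m$. Since $G\ge0$, we have $a_m/m\le\ell$. By (3) and (11),
$$\Delta_m-\Lambda^*\le\frac sm+\frac{q\ell}N+\frac{R_m-\mu_m}2.$$
Substituting (19) and (20) yields
$$N\Big(\frac{\Delta_m}{\Lambda^*}-1\Big)\le\frac{2(2q+1-\alpha+1/m)}{4-\alpha^2}+o(1).$$
For $\alpha=0$, this is at most $q+1+o(1)$. For $\alpha>0$, we have $1/m\to0$. The function $2(2q+1-\alpha)-B(4-\alpha^2)$ is convex in $\alpha$ and nonpositive at $0$ and $1$. The bound is therefore at most $B+o(1)$.

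*Case 2: $\alpha=1$.* Choose $K=m-q$. For large $N$, we have $1\le K\le N-2q$ and $K\le x$. By (6),
$$\Delta_K\le\frac{a(x)}K+\frac{\mu_m}2=\frac{\ell x}K+\frac{\mu(x)}2+sv.$$
Since $x-K=q-v$, (20) gives
$$\Delta_K-\Lambda^*\le\ell\Big(\frac qN+\frac{q-v}K\Big)+sv\le\frac{(2q+o(1))\,\ell}N\le\frac{4q/3+o(1)}N\,\Lambda^*.$$
This completes the proof. ∎

### E. Proof of Proposition 4

*Statement 1.* Here $\mathbb E[J]\le K$, and $b_i$ is nonincreasing by (4). Proposition 2 therefore gives $\Delta(\mathbf d)\ge a_K/K$. We also have $b_K\le a_K/K$. Since $w_i$ is increasing, Chebyshev's sum inequality gives $\mu_K\le W_Ka_K/K$. By (3) and (5),
$$\Delta_K\le\Big(1+\frac{W_K+\theta_K}2\Big)\frac{a_K}K.$$

For unit exponential service times, $\Delta_K=1+(W_K+\theta_K)/2$. In this case the first term of $\Delta(\mathbf d)$ in (3) equals $1$ by (12). The average AoI of the $(K,T_{\mathrm D})$ rule thus tends to $1$ as $T_{\mathrm D}\to0$, which proves sharpness.

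*Statement 2.* Let $\nu_n=\mathbb E[T_n]$, and let $\bar\nu$ be the average of these means. A nondecreasing hazard rate implies
$$\mathbb E[(T_n-t)^+]\le\nu_n\mathbb P(T_n>t),\quad\text{or equivalently}\quad\mathbb E[\min\{T_n,t\}]\ge\nu_n\mathbb P(T_n\le t).\tag{21}$$

Let $\tau'$ be the termination time that would result if device $n$ never responded. It is independent of $T_n$, and replacing $\tau$ by $\tau'$ does not change the first term of (2). Conditioning on $\tau'$ and using (21) shows that this term is at least $\nu_n$. Every deadline rule therefore has network average AoI at least $\bar\nu$.

Now use $K=N$ with no deadline, so that $\tau=\max_nT_n$. By (21),
$$\mathbb E[(\tau-t)^+]\le\sum_n\mathbb E[(T_n-t)^+]\le N\bar\nu\,\mathbb P(\tau>t).$$
Integrating over $t\ge0$ gives $\mathbb E[\tau^2]/2\le N\bar\nu\,\mathbb E[\tau]$. By (2), the network average AoI is at most $(N+1)\bar\nu$.

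For sharpness, let $N-1$ devices have service times uniform on $[0,\eta]$. Let the last device have service time $\eta$ plus a unit exponential variable. A quorum $K<N$ never serves the last device, so its average AoI is infinite. As $\eta\to0$, the network average for $K=N$ tends to $1+1/N$ without a deadline, and to $1/N$ with $T_{\mathrm D}=\sqrt\eta$. The ratio tends to $N+1$. ∎
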